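# A Short Proof That Only Finite Concept Classes Are Actively Learnable for All Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kulkarni, Mitter and Tsitsiklis studied a learner that receives no random examples but may ask arbitrary yes/no questions. Their central theorem states that such a learner can learn a concept class for all distributions iff the class is finite. We give a short proof that uses only the pigeonhole principle and linearity of expectation: one learner produces a random concept, and a second, more accurate learner is shown to fail on it. The proof covers probabilistic learners, which the theorem allows but the original adversary argument does not treat. For completeness, we also derive the characterizations of learnability for a fixed distribution and for a distribution revealed to the learner.

**Keywords:** PAC-learning, active learning, queries, probabilistic algorithms

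## 1. Introduction

In the PAC model (Valiant, 1984), a learner approximates an unknown concept from random labeled examples, and its error is measured under the distribution that produced them. Kulkarni, Mitter and Tsitsiklis (1993) replaced the examples by answers to arbitrary yes/no questions. When the distribution is known, they recovered the conditions familiar from passive learning. These are finite metric entropy for one distribution (Benedek & Itai, 1988) and finite VC dimension for all distributions (Blumer et al., 1986). When the distribution is unknown, the outcome is quite different: only finite classes are learnable. This is their theorem 2, and it is our main subject.

Their proof recursively constructs an infinite sequence of concepts and distributions, and then lets an adversary keep infinitely many of them consistent with the answers. As section 4 explains, its last step needs a repair. The repair is easy for deterministic learners, but probabilistic learners require another idea.

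The closest later work concerns pure differential privacy. Beimel, Nissim and Stemmer (2013) studied random lists of hypotheses that are likely to contain a good approximation to any target, and Feldman and Xiao (2015) related such lists to one-way communication. Bun et al. (2015) showed that singletons on an infinite domain cannot be privately learned with a countable hypothesis class. Bun (2020) treated every infinite class, in a model where hypotheses have finite descriptions. The theorem considered here has no such countability assumption.

In this article, we replace the recursive construction and the adversary by two estimates of one expectation. The hard distribution is uniform on a finite set, and the hard target is supplied by a learner. No result from the literature is needed for this proof.

Section 2 gives the definitions and the one observation about questions that we use. Section 3 treats a fixed distribution. Section 4, which begins with the main proof, treats distribution-free learning. That proof depends only on section 2. Theorems 1–3 are numbered as in Kulkarni et al. (1993). The arguments for theorems 1 and 3 are standard, and we claim no novelty for them.

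## 2. Definitions of active learnability

Let $X$ be a measurable space. A *concept class* $C$ is a nonempty family of measurable subsets of $X$. For a distribution $P$, put $d_P(c,h)=P(c\,\Delta\,h)$. For a finite list $L$ of concepts, put $d_P(c,L)=\min_{h\in L}d_P(c,h)$.

A *learner with $m$ questions* faces a target $c\in C$ and a distribution $P$ from a known family $\mathcal P$. It draws a random seed whose law does not depend on $(c,P)$. It then asks $m$ questions, each testing whether $(c,P)$ belongs to some subset of $C\times\mathcal P$, and outputs a hypothesis $h\in C$. The questions and the output are functions of the seed and the preceding answers. As usual, the error is assumed measurable in the seed, both for the true answers and for each fixed answer string. A *deterministic* learner ignores its seed.

**Definition 1 (Active Learnability)** *Let $\epsilon>0$ and $0\le\delta<1$. An* $(\epsilon,\delta)$-learner *satisfies $\Pr(d_P(c,h)<\epsilon)\ge1-\delta$ for all $c\in C$ and $P\in\mathcal P$. The class $C$ is* actively learnable *with respect to $\mathcal P$ if it has an $(\epsilon,\delta)$-learner for all $\epsilon,\delta\in(0,1)$.*

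Kulkarni et al. write a strict inequality for the confidence. The weak one defines the same learnable classes, only strengthens lower bounds, and is the form used in their upper bounds.

Once the seed is fixed, each of the $2^m$ answer strings determines an output. Call these $2^m$ concepts, with repetitions, the learner's *list* $L$. Call a uniformly chosen entry of $L$ the learner's *guess* $g$. Both are random, and neither depends on $(c,P)$.

**Lemma 1** *For an $(\epsilon,\delta)$-learner with $m$ questions, and all $c\in C$ and $P\in\mathcal P$,*

$$\Pr(d_P(c,L)<\epsilon)\ge 1-\delta, \tag{1}$$

$$\Pr(d_P(c,g)<\epsilon)\ge (1-\delta)2^{-m}. \tag{2}$$

**Proof:** The actual output is an entry of $L$, and the guess picks that entry with probability $2^{-m}$. ■

In the terminology of Beimel et al. (2013), $L$ is a probabilistic representation of $C$. Feldman and Xiao (2015) obtain such a list from a communication protocol in the same way.

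## 3. Active learning for a fixed distribution

Here $\mathcal P=\{P\}$, so the learner knows how its error will be measured.

**Definition 2 (Metric Entropy)** *Let $N(\epsilon,C,P)$ be the least number, possibly infinite, of open $d_P$-balls with radius $\epsilon$ and centers in $C$ that cover $C$. Its binary logarithm is the* metric entropy *of $C$.*

Negative bounds on the number of questions are read as zero.

**Theorem 1** *$C$ is actively learnable with respect to $P$ iff $N(\epsilon,C,P)$ is finite for every $\epsilon>0$. An $(\epsilon,\delta)$-learner needs $\lceil\log_2((1-\delta)N(2\epsilon,C,P))\rceil$ questions, and $\lceil\log_2((1-\delta)N(\epsilon,C,P))\rceil$ suffice. For deterministic learners, the optimal number is $\lceil\log_2N(\epsilon,C,P)\rceil$.*

**Proof:** If $c_1,\dots,c_n$ are pairwise at least $2\epsilon$ apart, the events $d_P(c_i,g)<\epsilon$ are disjoint. Hence (2) gives $n(1-\delta)\le2^m$. The $2\epsilon$-balls around a maximal such family cover $C$, which proves the lower bound. For a deterministic learner, (1) says that the $\epsilon$-balls around its fixed list cover $C$, so $2^m\ge N(\epsilon,C,P)$.

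For the upper bounds we follow Kulkarni et al. Take a cover with $N=N(\epsilon,C,P)$ centers, and retain a uniformly random subset of $\min(2^m,N)$ of them. Ask for the $m$-bit index of the first retained center nearest to the target, and output that center. This succeeds with probability at least $\min(2^m/N,1)$, and is deterministic when $2^m\ge N$. The characterization follows from the bounds. ■

## 4. Distribution-free active learning

Now $\mathcal P$ consists of all distributions on $X$. We say that a set *splits* a pair of points if it contains exactly one of them.

**Theorem 2** *A concept class is actively learnable for all distributions iff it is finite.*

**Proof:** If $C$ is finite, $\lceil\log_2|C|\rceil$ questions identify the target. Suppose that $C$ is infinite and learnable. Group together the points that belong to exactly the same concepts. Every concept is a union of groups, so there are infinitely many groups. Let $S$ be an infinite set of points from different groups.

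Let $g$ be the guess of a $(1/2,1/2)$-learner with $m$ questions, and put $\alpha=2^{-m-1}$. Given distinct $x,y\in S$, apply (2) to a concept that splits them and the uniform distribution on $\{x,y\}$. An error below $1/2$ means agreement at both points, so

$$\Pr(g\text{ splits }\{x,y\})\ge\alpha. \tag{3}$$

Let $L$ be the list of an $(\alpha/8,\alpha/8)$-learner, drawn independently of $g$. Let $n$ be its length, put $K=2^n$, and let $P$ be uniform on $3K$ fixed points of $S$. Every value of $g$ is a possible target and distances are at most $1$, so (1) gives

$$\mathbf E\,d_P(g,L)\le\alpha/8+\alpha/8=\alpha/4.$$

Now condition on $L$. Its $n$ sets cut $X$ into at most $K$ cells. Pair off the $3K$ points within cells, leaving at most one point over in each cell. This gives at least $K$ disjoint pairs, none split by any member of $L$. On each pair that $g$ splits, every member of $L$ disagrees with $g$ at one point. By (3) and independence,

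$$\mathbf E\,d_P(g,L)\ge\frac{K\alpha}{3K}=\alpha/3,$$

a contradiction. ■

Both expectations are finite sums, since only the restrictions of $g$ and $L$ to the $3K$ points matter. For deterministic learners one can stop at (3): the guess has finitely many values, so two points of $S$ are split by none of them.

It is useful to compare this with the original argument. Kulkarni et al. use cells and two-point distributions in their lemma 1, and we have borrowed both devices. They iterate that lemma to obtain pairs $(c_i,P_i)$ with $d_{P_i}(c_i,c_j)=1/2$ for $j<i$. They then infer failure from the fact that infinitely many pairs survive the questions. However, one hypothesis may serve all the survivors. Take $C=2^{\mathbf N}$ and $c_i=\{2i\}$, and let $P_i$ be uniform on $\{2i,2i+1\}$. The distance condition holds, yet the set of even numbers has error zero for every pair.

For deterministic learners, this is repaired by applying their lemma to the list of possible outputs. For probabilistic learners, a proof must use the requirement $h\in C$, which the adversary argument never does. The following example, essentially that of Beimel et al. (2013), shows why. Let $C$ consist of the singletons of $\mathbf N$, and assign each integer an independent uniform $m$-bit color. Ask for the color of the target point, and output all integers of that color. The expected error is at most $2^{-m}$ under every distribution, so by Markov's inequality this infinite class is learnable with hypotheses outside $C$. Our proof uses $h\in C$ when it makes the guess a target.

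The original proof ends by asserting more than the theorem states, namely failure at each fixed $\epsilon<1/2$. This too is true for probabilistic learners. It is not needed for theorem 2, but we include a proof.

**Proposition 1** *Let $C$ be infinite, $0<\epsilon<1/2$ and $\alpha>0$. No random concept $g\in C$ satisfies $\Pr(d_P(c,g)<\epsilon)\ge\alpha$ for all $c\in C$ and all finitely supported $P$. Hence, by (2), $C$ has no $(\epsilon,\delta)$-learner for any $\delta<1$.*

**Proof:** Suppose $g$ exists. With $S$ as before, (3) holds. Put $\beta=\alpha(1/2-\epsilon)^2$. We show by induction on $k$ that every infinite $T\subseteq S$ carries a finitely supported distribution $P$ with

$$\mathbf E[P(g)^2]\le1-k\beta.$$

This is trivial for $k=0$ and absurd for $k>1/\beta$.

Assume it for $k$, and choose an infinite sequence of disjoint pairs in $T$. By (3), for each $j$ the probability that $g$ splits some pair after the $j$th is at least $\alpha$. These events decrease with $j$, so with probability at least $\alpha$, $g$ splits infinitely many of the pairs. In particular, some $c\in C$ makes both $T\cap c$ and $T\setminus c$ infinite.

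The induction hypothesis gives distributions $P_1$ on $T\cap c$ and $P_0$ on $T\setminus c$. Put $P=(P_0+P_1)/2$ and $D=(P_1(g)-P_0(g))/2$. Then $d_P(c,g)=1/2-D$, so $\mathbf E[D^2]\ge\beta$. Therefore

$$\mathbf E[P(g)^2]=\tfrac12\mathbf E[P_0(g)^2]+\tfrac12\mathbf E[P_1(g)^2]-\mathbf E[D^2]\le1-(k+1)\beta.\quad■$$

The induction adapts the classical argument that a ball in Hilbert space contains no arbitrarily deep trees of uniformly separated midpoints (see James, 1972). The constant $1/2$ cannot be increased, since one question achieves error at most $1/2$ for any class containing $\emptyset$ and $X$.

Finally, suppose that the learner is told $P$, while the number of questions must still be bounded independently of $P$.

**Definition 3 (Vapnik-Chervonenkis Dimension)** *A finite set $F$ is* shattered *by $C$ if each of its subsets has the form $c\cap F$ with $c\in C$. The* VC dimension *of $C$ is the supremum of the sizes of shattered sets.*

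We use the lemma of Sauer (1972) in this form: a class of VC dimension $d<\infty$ has at most $(k+1)^d$ distinct intersections with any set of at most $k$ points.

**Theorem 3** *When the learner is told the distribution, $C$ is actively learnable for all distributions iff its VC dimension is finite. The bounds of theorem 1 hold with each covering number replaced by its supremum over $P$.*

**Proof:** The bounds follow by applying theorem 1 to each $P$.

Suppose that the VC dimension is $d<\infty$, and that $n\ge2$ concepts are pairwise at least $\epsilon$ apart under $P$. Following Dudley (1978), draw $k=\lceil(2/\epsilon)\ln n\rceil$ independent points from $P$. The probability that some two of the concepts agree on all these points is at most $\binom n2e^{-\epsilon k}<1$. Sauer's lemma therefore gives $n\le(2+(2/\epsilon)\ln n)^d$, which bounds $n$ in terms of $d$ and $\epsilon$. Taking a maximal such family bounds $N(\epsilon,C,P)$ uniformly in $P$.

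Conversely, suppose that every $P$ admits a $(1/4,1/2)$-learner with $m$ questions. Let $P$ be uniform on a shattered set of size $n$, and let $g$ be the corresponding guess. Independently choose a target $c$ whose labels on this set are independent fair bits. Given $g$, the distance $d_P(c,g)$ has mean $1/2$ and variance $1/(4n)$. By (2) and Chebyshev's inequality,

$$2^{-m-1}\le\Pr(d_P(c,g)<1/4)\le4/n.$$

Thus $n\le2^{m+3}$. ■

## 5. Discussion

The proof of theorem 2 sets two facts against each other. A learner's guess splits every pair in $S$ with probability bounded away from zero, while any finite list leaves many disjoint pairs unsplit. One could also proceed from (3) through VC theory, by proving that $C$ has finite VC dimension, passing to the dual class, and applying a packing bound there. Pairing points within cells replaces all three steps.

Proposition 1 mentions no questions, so it applies to other models as well. Consider a passive learner with $n$ examples that is purely differentially private, meaning that changing one example changes the probability of any output event by a factor of at most $e^\eta$. Its output on a fixed sample has error below $\epsilon$ with probability at least $(1-\delta)e^{-\eta n}$ for every $(c,P)$, as observed by Beimel et al. (2013). Hence no infinite class has such a learner with $\epsilon<1/2$, $\delta<1$ and hypotheses in the class. Earlier results of this kind concern singletons (Beimel et al., 2010) and thresholds (Chaudhuri & Hsu, 2011).
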